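# Optimal mixture weights for transfer learning and the exact price of adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model for a data-poor task is often trained on a weighted mixture of $N$ datasets. Yang, Kratsios, Krach, Grasselli and Lucchi (2023) bounded the generalization gap of such mixtures for Lipschitz learners, and found the regret-optimal way to fine-tune kernel regressors on them. We replace their bound by a sharp one, valid for every bounded loss class. Let $\rho(m)$ be the worst-case Rademacher complexity of the class on $m$ points, and let $n$ be the size of the focal dataset. We construct data-driven weights whose gap is at most $3+\varepsilon$ times that of the best mixture of any $k$ auxiliary datasets, plus a remainder of order $\sqrt{K/n}\,\rho(K)$, where $K=\min\{n,\lceil k\log(eN/k)\rceil\}$. This remainder is optimal, up to a constant, for every loss class. The factor $3$ cannot be lowered, even for Lipschitz learners. The main tool is an inequality showing that the worst-case normalized Rademacher average of $2^K$ functions is essentially attained on $K$ points. We also extend the regret-optimal algorithm to arbitrary models and losses, and make the cost of generating its iterates linear in $N$.

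## 1. Introduction

A transfer learner holds a focal dataset $\mathcal D_1$ and auxiliary datasets $\mathcal D_2,\dots,\mathcal D_N$. The dataset $\mathcal D_i$ consists of $n_i$ draws from a law $\mu_i$ on $\mathcal Z\subseteq\mathbb R^d\times\mathbb R^D$. All draws are independent, and we write $n=n_1$. Given a loss $\ell$, a family of models $\mathcal F$ and weights $w$ in the simplex $\Delta_N$, the *true risk* and the *weighted empirical risk* are

$$
\mathcal R(f)=\mathbb E_{(X,Y)\sim\mu_1}\,\ell(f(X),Y),\qquad
\hat{\mathcal R}_w(f)=\sum_{i=1}^N\frac{w_i}{n_i}\sum_{(x,y)\in\mathcal D_i}\ell(f(x),y).
$$

The quality of the weights is measured by the generalization gap

$$
\operatorname{Gap}(w)=\sup_{f\in\mathcal F}\big|\mathcal R(f)-\hat{\mathcal R}_w(f)\big|.
$$

For Lipschitz models and losses, Theorem 1 of Yang et al. (2023) gives, up to a confidence term and a non-negative entropic term,

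$$
\operatorname{Gap}(w)\lesssim\sum_{i=1}^N w_i\big(s_i+n_i^{-1/(d+D)}\big),\qquad s_i=\mathcal W_1(\mu_1,\mu_i).\tag{1}
$$

They estimate the Wasserstein scores $s_i$ by their empirical versions $\hat s_i$ and arrive at the softmin weights

$$
w_i^\star\propto\exp\big(-\gamma\hat s_i-\gamma n_i^{-1/(d+D)}\big)\,\mathbf 1\{\hat s_i\le\eta\}.\tag{2}
$$

The right side of (1) is linear in $w$, so it shows no benefit from pooling datasets. Moreover, the error in $\hat s_i$ can be as large as the gap obtained with no transfer at all. This raises the question that we answer: *how close can weights chosen from the data come to the best weights?*

Once the weights are fixed, there remains a *meta-optimization* problem. Start from pre-trained parameters $\Theta(0)=\Theta^\star=(\theta_1^\star,\dots,\theta_N^\star)\in\mathbb R^{Np}$, and put $\theta^w=\sum_iw_i\theta_i$. A path $(\Theta(t))_{t=0}^T$ is *regret-optimal* if it minimizes

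$$
\mathcal L=l(\theta^w(T))+\sum_{t=1}^T\Big(\lambda|\Theta(t)-\Theta^\star|^2+\beta|\Theta(t)-\Theta(t-1)|^2\Big),\tag{3}
$$

where $\lambda\ge0$ and $\beta>0$. Theorem 2 of Yang et al. (2023) solves this by a matrix Riccati recursion when $l$ is the weighted squared error of a kernel regressor.

### 1.1 Contributions

Our main result, Theorem 1, gives weights $\hat w$ such that, for every bounded loss class,

$$
\mathbb E\operatorname{Gap}(\hat w)\le\inf_{w\in\Delta_N}\Big\{
\underbrace{(3+\varepsilon)\,\|\mu_w-\mu_1\|}_{\text{bias of the mixture}}
+\underbrace{C\rho(n_w)}_{\text{pooled sampling error}}
+\underbrace{C_\varepsilon\sqrt{K/n}\;\rho(K)}_{\text{price of adaptation}}\Big\}.\tag{4}
$$

Here $n_w\approx(\sum_iw_i^2/n_i)^{-1}$ is the effective sample size, and $K=\min\{n,\lceil k\log(eN/k)\rceil\}$ when $w$ uses $k$ auxiliary datasets. The last term is absent when $k=0$.

Theorem 2 gives three lower bounds. The first two terms of (4) attain the minimax rate of a learner who is given the scores. The third term is necessary for every loss class. The constant $3$ is best possible. The upper bound rests on Theorem 3, an inequality for Rademacher averages with no logarithmic loss.

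Theorem 4 reduces (3), for an arbitrary terminal loss, to one proximal step in $\mathbb R^p$.

### Outline of Paper

Section 2 describes the algorithms and Section 3 states the guarantees. Section 4 isolates the sources of the improvement in two examples. All proofs are in Appendix A.

### 1.2 Related Work

Bounds for *fixed* weights in terms of an effective sample size go back to Ben-David et al. (2010). Konstantinov and Lampert (2019) choose weights from empirical discrepancies, and so pay the full complexity of $\mathcal F$ on the focal sample.

The closest result to ours is that of Mansour et al. (2021). They select a predictor that competes with the best mixture in excess risk, with remainder $\tilde O(\sqrt{N/n})$, and they exhibit one class for which $\sqrt{N/n}$ is necessary. We control the gap uniformly over $\mathcal F$. Our remainder is at most of order $\sqrt{N/n}\,\rho(N)$, adapts to sparsity, and is optimal class by class. The excess-risk bound it implies has a larger leading constant than theirs, $6+2\varepsilon$ against $2$.

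Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) study adaptation to an oracle that knows only how far each source is from the target. Theorem 2(a) is the analogue, for general loss classes, of the Euclidean oracle rate in the latter paper.

Algorithm 1 builds on the minimum distance method of Yatracos (1985), with a penalty in the style of Goldenshluger and Lepski (2011). The quantity $k\log(eN/k)$ is familiar from sparse aggregation in $L_2$ (Rigollet and Tsybakov, 2011). In total variation, the necessity of the factor $3$ is due to Bousquet et al. (2019) and, for mixtures, to Aamand et al. (2026). Theorem 2(c) combines their type of construction with moment matching (Lepski et al., 1999). Aiyer et al. (2026) study the related problem of evaluating integral probability metrics.

Theorem 3 is in the spirit of the few-vectors theorem of Tomczak-Jaegermann (1979), with log-cardinality in place of rank. Its entropy estimates follow Rudelson and Vershynin (2006) and Srebro et al. (2010), and use a completion argument of Alon et al. (2021). Coordinate projections of subgaussian classes were studied by Mendelson (2014). We are not aware of an earlier statement of Theorem 3.

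Regret-optimal algorithms were introduced by Casgrain and Kratsios (2021).

### Notation

Let $\hat\mu_i$ be the empirical measure of $\mathcal D_i$, and put $\mu_w=\sum_iw_i\mu_i$ and $\hat\mu_w=\sum_iw_i\hat\mu_i$. Let $\mathcal G$ consist of the functions $(x,y)\mapsto\pm\ell(f(x),y)$ with $f\in\mathcal F$. For a signed measure $\xi$ of total mass zero, set

$$
\|\xi\|=\sup_{g\in\mathcal G}\xi(g),\qquad\text{so that}\qquad\operatorname{Gap}(w)=\|\hat\mu_w-\mu_1\|.
$$

A *dipole* is a measure $\delta_z-\delta_{z'}$ with $z,z'\in\mathcal Z$, possibly equal. With independent uniform signs $\sigma_j$, define

$$
\rho(m)=\sup_{\text{dipoles }\zeta_1,\dots,\zeta_m}\mathbb E\Big\|\frac1m\sum_{j=1}^m\sigma_j\zeta_j\Big\|.
$$

This is at most twice the usual worst-case Rademacher complexity. By Lemmas 2 and 4, it equals the worst-case expected gap of a single dataset of size $m$, up to universal constants.

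Let $n_w=\lfloor(\sum_iw_i^2/n_i)^{-1}\rfloor$ and $k(w)=\#\{i\ge2:w_i>0\}$. The *price of adaptation* is given by $\Pi(0)=0$ and, for $1\le k<N$,

$$
\Pi(k)=\sqrt{K/n}\;\rho(K),\qquad K=\min\{n,\lceil k\log(eN/k)\rceil\}.
$$

We write $e_i$ for the vertices of $\Delta_N$, $|\cdot|$ for the Euclidean norm, and $\bar N=\sum_in_i$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

## 2. Algorithms

The first algorithm uses the auxiliary data to decide which loss functions to test, and then tests only those on the focal data. Fix $\varepsilon\in(0,1]$ and put $\pi_k=C_0\sqrt{\log(2/\varepsilon)}\,\Pi(k)$, where $C_0$ is a sufficiently large universal constant.

**Algorithm 1 (Adaptive Mixture Weights).**

1. *Choose test functions without looking at $\mathcal D_1$.* For each non-empty $I\subseteq\{2,\dots,N\}$, let $V_I=\{\sum_{i\in I}c_i\hat\mu_i:\sum_ic_i=0\}$. Pick $\mathcal H_I\subseteq\mathcal G$ with at most $(17/\varepsilon)^{|I|}$ elements such that
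$$
\|\xi\|\le(1+\varepsilon/2)\max_{h\in\mathcal H_I}\xi(h)\quad\text{for all }\xi\in V_I.\tag{5}
$$
For $1\le k<N$, let $\mathcal H^k=\bigcup_{|I|\le2k}\pm\mathcal H_I$ and $\|\xi\|_{(k)}=\max_{h\in\mathcal H^k}\xi(h)$.

2. *Fit the weights.* Put
$$
A(w)=\max_{1\le k<N}\big\{\|\hat\mu_w-\hat\mu_1\|_{(k)}-\pi_k\big\}.
$$
Let $(\tilde I,\tilde w)$ minimize $A(w)+2\pi_{|I|}$ over non-empty $I\subseteq\{2,\dots,N\}$ and $w\in\Delta_N$ supported in $I$. For each $I$ this is a linear program.

3. *Guard against negative transfer.* Return $\hat w=\tilde w$ if $\|\hat\mu_{\tilde w}-\hat\mu_1\|\le2\rho(n)$, and $\hat w=e_1$ otherwise.

The algorithm needs no confidence level and no information about the $\mu_i$. The second algorithm takes any weights $w$ as input.

**Algorithm 2 (Regret-Optimal Path).**

1. Set $a_0=0$, $a_1=1$ and $a_{t+1}=(2+\lambda/\beta)a_t-a_{t-1}$.
2. Set $\bar\theta=\sum_iw_i\theta_i^\star$ and $\kappa=\big(\lambda+\beta(1-a_{T-1}/a_T)\big)/|w|^2$.
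3. Choose $\hat\theta\in\arg\min_{\theta\in\mathbb R^p}\{l(\theta)+\kappa|\theta-\bar\theta|^2\}$.
4. Return $\theta_i(t)=\theta_i^\star+\dfrac{a_t}{a_T}\dfrac{w_i}{|w|^2}(\hat\theta-\bar\theta)$.

## 3. Main Guarantees

### 3.1 Statistical Guarantees - Algorithm 1

**Assumption 1 (Bounded Oscillation).** The number $B=\rho(1)=\sup_{g\in\mathcal G}\sup_{z,z'}|g(z)-g(z')|$ is positive and finite, and $\mathcal G$ is countable.

Countability serves only to ensure measurability. A class that is separable in the supremum norm may be replaced by a countable dense subset.

**Theorem 1 (Oracle Inequality for Transfer Learning).** *Let $N\ge2$ and let Assumption 1 hold. For $0<\delta\le1$, put $C_\varepsilon=C\sqrt{\log(2/\varepsilon)}$ and $t_\delta=3B\sqrt{\log(3/\delta)/n}$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies both*

$$
\operatorname{Gap}(\hat w)\le\inf_{w\in\Delta_N}\big\{(3+\varepsilon)\operatorname{Gap}(w)+7w_1\rho(n)+C_\varepsilon\Pi(k(w))\big\}+9t_\delta\tag{6}
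$$

*and*

$$
\operatorname{Gap}(\hat w)\le\inf_{w\in\Delta_N}\big\{(3+\varepsilon)\|\mu_w-\mu_1\|+C\rho(n_w)+C_\varepsilon\Pi(k(w))\big\}+Ct_\delta.\tag{7}
$$

*The bound (4) in expectation also holds.*

In (6), the competing weights may be chosen in hindsight, with full knowledge of $\mu_1$ and of the data.

For the lower bounds, an *estimator* is any probability measure $\hat\nu$ computed from the data, such as $\hat\mu_{\hat w}$. The *Wasserstein model* is the case where $\mathcal Z=[0,d^{-1/2}]^d\times\{0\}$, $\ell(u,y)=|u-y|$, and $\mathcal F$ consists of all $1$-Lipschitz maps into $[0,1]$. In that model $\|\mu-\nu\|=\mathcal W_1(\mu,\nu)$ by Kantorovich duality.

**Theorem 2 (Optimality).** *Let Assumption 1 hold.*

*(a) Bias and pooling. Fix the sample sizes and numbers $\bar s_i\ge0$ with $\bar s_1=0$. For every estimator there are laws with $\|\mu_i-\mu_1\|\le\bar s_i$ for all $i$ and*

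$$
\mathbb E\|\hat\nu-\mu_1\|\ge\frac1{768}\inf_{w\in\Delta_N}\Big\{\sum_iw_i\bar s_i+\rho(n_w)\Big\}.
$$

*(b) Price of adaptation. Fix $N\ge3$, $1\le k<N$ and $n\ge1$. There are finitely supported laws $\mu_2,\dots,\mu_N$ with the following property. For all $n_2,\dots,n_N$ and every estimator, even one that knows these laws, some mixture $\mu_1$ of at most $k$ of them satisfies*

$$
\mathbb E\|\hat\nu-\mu_1\|\ge\Pi(k)/192.
$$

*(c) The constant $3$. In the Wasserstein model, fix $0\le\Lambda<3$ and $\alpha>0$. There are $N$ and $c>0$ such that the following holds for all large $n$, and all $n_2,\dots,n_N$ large enough in terms of $n$. For every weighting rule $\hat w$ there are laws with*

$$
\mathbb E\operatorname{Gap}(\hat w)\ge\Lambda\min_{i\ge2}\|\mu_i-\mu_1\|+c\,n^{-(1+\alpha)/d}.
$$

The upper and lower bounds meet because of the next inequality.

**Theorem 3 ($K$ Points Suffice for $2^K$ Functions).** *Let Assumption 1 hold, let $K\ge1$ be an integer, and let $\mathcal H\subseteq\mathcal G$ satisfy $1\le|\mathcal H|\le2^K$. For every $n$ and all dipoles $\zeta_1,\dots,\zeta_n$,*

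$$
\mathbb E\max_{h\in\mathcal H}\frac1{\sqrt n}\sum_{j=1}^n\sigma_j\zeta_j(h)\le C\sqrt K\,\rho(K).
$$

The usual finite-class bound has $B$ in place of $\rho(K)$.

### 3.2 Discussion: Optimal Weighting

We now specialize to the setting of Yang et al. (2023).

**Corollary 1 (Lipschitz Learners).** *Let $\mathcal Z$ be compact of diameter $1$, let $\ell$ be $L_\ell$-Lipschitz, and let every $f\in\mathcal F$ be $L$-Lipschitz. Put $\bar L=L_\ell\max\{1,L\}$, and suppose $q=d+D\ge3$. With probability at least $1-\delta$, Algorithm 1 with $\varepsilon=1$ satisfies*

$$
\frac{\operatorname{Gap}(\hat w)}{\bar L}\le\inf_{w\in\Delta_N}\bigg\{4\mathcal W_1(\mu_w,\mu_1)+\frac{C'}{n_w^{1/q}}+C'\frac{(k\log(eN/k))^{1/2-1/q}}{\sqrt n}\bigg\}+C\sqrt{\frac{\log(3/\delta)}n}.
$$

*Here $k=k(w)$, the third term vanishes when $k=0$, and $C'$ depends only on $d$ and $D$. If $d\ge3$ and the models are bounded by $R$ on the input domain, one may take $q=d$, with $C'$ depending also on $R$.*

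The right side of (1) is smallest at a vertex of $\Delta_N$. Its confidence term has order $\sqrt{\log(2N/\delta)/N^\star}$, where the union bound in its proof requires $N^\star=\min_in_i$. Taking $w=e_i$ in Corollary 1 therefore shows that $\hat w$ matches, up to constants, the best bound that (1) offers to a learner who *knows* the scores. Other choices of $w$ can do far better, since $n_w$ can be as large as $\bar N$, and $\mathcal W_1(\mu_w,\mu_1)$ can vanish while every auxiliary score is large.

Theorems 1 and 2(c) also reveal a threshold. In the Wasserstein model with $d\ge3$ and $N$ fixed, every leading constant above $3$ is attainable with remainder $O(n^{-1/2})$. For every constant below $3$, a large enough fixed $N$ forces a remainder arbitrarily close in exponent to the no-transfer rate $n^{-1/d}$.

### 3.3 Optimization Guarantees - Algorithm 2

**Theorem 4 (Regret-Optimality for Arbitrary Models).** *Let $l:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be any function that is not identically infinite. The minimizers of (3) are exactly the possible outputs of Algorithm 2.*

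*For $l(\theta)=\sum_iw_i\sum_{(x,y)\in\mathcal D_i}(\phi(x)^\top\theta-y)^2$ the minimizer is unique. Given $w$, $\Theta^\star$ and the features, it is computed in*

$$
O(\bar Np^2+p^{2.373}+TNp)
$$

*arithmetic operations.*

The term $TNp$ is the size of the output. For comparison, Theorem 3 of Yang et al. (2023) gives $O(N^2p^3+T(Np)^{2.373})$ when $\bar N\le N^2$.

The two algorithms combine directly. Take $w=\hat w$, and let $l(\theta)=\hat{\mathcal R}_{\hat w}(f_\theta)$ if $f_\theta\in\mathcal F$ and $l(\theta)=\infty$ otherwise. Step 3 of Algorithm 2 then gives

$$
\mathcal R(f_{\hat\theta})\le\inf_{\theta:\,f_\theta\in\mathcal F}\big\{\mathcal R(f_\theta)+\kappa|\theta-\bar\theta|^2\big\}+2\operatorname{Gap}(\hat w).
$$

## 4. Ablation Study

We separate the two main sources of improvement by analytic examples.

*Pooling.* Suppose all $N$ datasets have law $\mu_1$ and size $n$. The bound (1) is $n^{-1/(d+D)}$ for every $w$. Corollary 1 gives $(Nn)^{-1/q}$ whenever $N\le n^{1-2/q}$, although the learner is not told that the laws agree.

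*Testing mixtures.* The next result shows that a better analysis of the weights (2) could not give Theorem 1.

**Proposition 1 (Softmin Weights Are Suboptimal).** *In the Wasserstein model with $d\ge3$, $N=4$ and $n_2=n_3=n_4$, there are laws such that, for all $\gamma,\eta\ge0$,*

$$
\mathbb E\operatorname{Gap}(w^\star)\ge c_d\,n^{-1/d},\qquad\text{while}\qquad
\mathbb E\operatorname{Gap}(\hat w)\le C_d\big(n^{-1/2}+n_2^{-1/d}\big).
$$

*Here $\hat w$ is the output of Algorithm 1 with $\varepsilon=1$.*

## 5. Conclusion

For every bounded loss class, the cost of learning the mixture weights from $n$ focal samples is $\sqrt{K/n}\,\rho(K)$, up to constants. The complexity of the class thus enters at the sample size $K$, which is set by the number of datasets available and used. Given the weights, the regret-optimal path is an explicit interpolation towards one proximal point.

## 6. Limitations and Future Work

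Algorithm 1 uses $(C/\varepsilon)^N$ test functions, so it is exponential in $N$, as is the covering method of Mansour et al. (2021). Restricting Step 2 to $k,|I|\le\bar k$ needs only $(CN/\varepsilon)^{2\bar k}$ test functions. The same proof then gives Theorem 1 with the infima taken over $k(w)\le\bar k$, and $\bar k=1$ already recovers (1). We do not know a polynomial-time algorithm for the full guarantee.

The three lower bounds use different instances. We do not claim that the sum in (4) is minimax for every configuration of sample sizes. For non-convex losses, the proximal step of Algorithm 2 may itself be hard to compute.

## References

- Aamand, A., Aliakbarpour, M., Chen, J. Y., Silwal, S. (2026). How fast can you find a good hypothesis? *COLT*. arXiv:2509.03734.
- Aiyer, S., Mansour, Y., Moran, S., Shao, H., Waknine, T. (2026). Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.
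- Alon, N., Hanneke, S., Holzman, R., Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., Vaughan, J. W. (2010). A theory of learning from different domains. *Machine Learning* 79.
- Bousquet, O., Kane, D., Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.
- Casgrain, P., Kratsios, A. (2021). Optimizing optimizers: regret-optimal gradient descent algorithms. *COLT*.
- Chakraborty, A., Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Goldenshluger, A., Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.
- Hanneke, S., Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.* 50.
- Kolmogorov, A. N., Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
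- Konstantinov, N., Lampert, C. (2019). Robust learning from untrusted sources. *ICML*.
- Latała, R., Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Mansour, Y., Mohri, M., Ro, J., Suresh, A. T., Wu, K. (2021). A theory of multiple-source adaptation with limited target labeled data. *AISTATS*. arXiv:2007.09762.
- Mendelson, S. (2014). Dvoretzky type theorems for subgaussian coordinate projections. arXiv:1410.6914.
- Rigollet, P., Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.
- Rudelson, M., Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164.
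- Srebro, N., Sridharan, K., Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Tomczak-Jaegermann, N. (1979). Computing 2-summing norm with few vectors. *Ark. Mat.* 17.
- Yang, X., Kratsios, A., Krach, F., Grasselli, M., Lucchi, A. (2023). Meta-optimization for transfer learning from mixtures of pre-trained kernel regressors. arXiv:2309.04557. Also titled *Regret-optimal federated transfer learning for kernel regression with applications in American option pricing*.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix A. Proofs and Technical Results

We use symmetrization, the inequalities of McDiarmid and Pinsker, and the following facts. For the first two see Ledoux and Talagrand (1991). The third is due to Latała and Oleszkiewicz (1994).

- *Contraction.* The quantity $\mathbb E\|\sum_jb_j\sigma_jv_j\|$ is non-decreasing in each $|b_j|$. If $\varphi$ is $L$-Lipschitz with $\varphi(0)=0$, then $\mathbb E\max_u\sum_j\sigma_j\varphi(u_j)\le L\,\mathbb E\max_u\sum_j\sigma_ju_j$.
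- *Sudakov–Fernique.* If two finite centered Gaussian processes satisfy $\mathbb E(X_h-X_{h'})^2\le\mathbb E(Y_h-Y_{h'})^2$ for all $h,h'$, then $\mathbb E\max X_h\le\mathbb E\max Y_h$.
- *Khinchin–Kahane.* For every seminorm, $\mathbb E\|\sum_j\sigma_jv_j\|^2\le2\big(\mathbb E\|\sum_j\sigma_jv_j\|\big)^2$.

### A.1 Properties of $\rho$

**Lemma 1.**

*(a) The function $m\rho(m)$ is non-decreasing, and $\rho(m)$ is non-increasing.*

*(b) For finitely many dipoles $\zeta_j$, reals $b_j$ and any $m\ge1$,*

$$
\mathbb E\Big\|\sum_jb_j\sigma_j\zeta_j\Big\|\le\sqrt2\,\rho(m)\max\Big\{m,\sum_j\lceil b_j^2\rceil\Big\}.
$$

*(c) If $m\le M$, then $\sqrt m\,\rho(m)\le\sqrt{8M}\,\rho(M)$.*

*Proof.* (a) For the first claim, append a zero dipole. For the second, write an average of $m+1$ terms as the mean of its leave-one-out averages.

(b) Let $S_j$ be a sum of $\lceil b_j^2\rceil$ fresh signs, and let $M=\sum_j\lceil b_j^2\rceil$, which we may assume positive. Dipoles may be repeated in the definition of $\rho$, so (a) gives

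$$
\mathbb E\Big\|\sum_jS_j\zeta_j\Big\|\le M\rho(M)\le\rho(m)\max\{m,M\}.
$$

The vector $(S_j)$ has the law of $(\sigma_j|S_j|)$, and $\mathbb E|S_j|\ge|b_j|/\sqrt2$ by Khinchin–Kahane. Apply Jensen's inequality to the $|S_j|$, and then contraction.

(c) Apply (b), with $M$ in place of $m$, to $m$ coefficients equal to $\sqrt{M/m}$. Here $m\lceil M/m\rceil\le2M$. ∎

**Lemma 2 (Pooling).** *We have $\mathbb E\|\hat\mu_1-\mu_1\|\le\rho(n)$. For fixed $w$, we have $\mathbb E\|\hat\mu_w-\mu_w\|\le5\rho(n_w)$, and $\|\hat\mu_w-\mu_w\|$ exceeds its mean by more than $B\sqrt{\log(1/\delta)/(2n_w)}$ with probability at most $\delta$.*

*Proof.* Let $a_j$ be the mass that $\hat\mu_w$ gives to the $j$-th observation $Z_j$, and let $m=n_w$. Then $\sum_ja_j=1$ and $\sum_ja_j^2\le1/m$. Symmetrization bounds the mean by $\mathbb E\|\sum_ja_j\sigma_j\zeta_j\|$, where $\zeta_j=\delta_{Z_j}-\delta_{Z_j'}$ and $Z_j'$ is an independent copy of $Z_j$. For $w=e_1$ this is at most $\rho(n)$.

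In general, take independent Poisson variables $b_j$ with means $ma_j$, so that $\mathbb E\sum_jb_j^2\le2m$. Jensen's inequality and Lemma 1(b) give

$$
m\,\mathbb E\Big\|\sum_ja_j\sigma_j\zeta_j\Big\|\le\mathbb E\Big\|\sum_jb_j\sigma_j\zeta_j\Big\|\le3\sqrt2\,m\rho(m).
$$

The deviation bound is McDiarmid's inequality with differences $Ba_j$. ∎

### A.2 Proof of Theorem 3

A family $\mathcal A\subseteq\{+,-,*\}^m$ *shatters* a set $J$ of coordinates if every pattern in $\{+,-\}^J$ is the restriction of a member of $\mathcal A$. The argument for the next lemma is due to Alon et al. (2021).

**Lemma 3 (Completion).** *Suppose $\mathcal A$ shatters no set of size greater than $v$, where $v\ge0$ is real. Then there are at most $\exp(Cm^{1/4}v^{3/4})$ vectors in $\{+,-\}^m$ such that each $a\in\mathcal A$ agrees with one of them wherever $a_j\ne*$.*

*Proof.* Let $s(\mathcal B)$ be the number of sets shattered by a family $\mathcal B$, so that $s(\mathcal B)\ge1$ when $\mathcal B$ is non-empty. Given a coordinate $j$, let $\mathcal B_\pm=\{a\in\mathcal B:a_j=\pm\}$. A set shattered by either subfamily omits $j$. If both subfamilies shatter $J$, then $\mathcal B$ shatters both $J$ and $J\cup\{j\}$. Hence $s(\mathcal B_+)+s(\mathcal B_-)\le s(\mathcal B)$.

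To complete $a$, start from $\mathcal B=\mathcal A$ and scan the coordinates in order. At $j$, guess the sign whose subfamily has the larger value of $s$, with ties going to $+$. If $a_j$ is the opposite sign, record a mistake, write $a_j$, and replace $\mathcal B$ by $\mathcal B_{a_j}$. Otherwise write the guess and keep $\mathcal B$.

The family $\mathcal B$ always contains $a$, and each mistake at least halves $s(\mathcal B)$. So there are at most $u=\log_2\binom m{\le v}$ mistakes. Their positions determine the written vector, so there are at most $\binom m{\le u}$ such vectors.

Finally, for all real $x\ge0$,

$$
\log\binom m{\le x}\le Cm(x/m)^{\sqrt3/2}.
$$

This follows from $\binom m{\le x}\le(em/x)^x$ when $1\le x\le m$, and is immediate otherwise. Apply it with $x=v$ and with $x=u$. ∎

*Proof of Theorem 3.* Rescale so that $\rho(K)=1$. Identify each $h$ with the function $j\mapsto\zeta_j(h)$ on $[n]=\{1,\dots,n\}$, and call the resulting set of functions $H$. Let $P$ be the uniform law on $[n]$.

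**Step 1: shattering.** Suppose $J\subseteq[n]$ has size $v\ge1$, and let $c\in\mathbb R^J$ and $t>0$. Suppose that for every $\sigma\in\{\pm1\}^J$ some $h\in H$ satisfies $\sigma_j(h(j)-c_j)\ge t$ on $J$. Different patterns need different functions, so $v\le K$. Averaging over $\sigma$ and using Lemma 1(c) gives $vt\le v\rho(v)\le\sqrt{8vK}$. Therefore $v\le8K/t^2$.

**Step 2: uniform entropy on $m$ points.** Let $|J|\le m$. Consider a subset of $H$ whose restriction to $J$ lies in a cube $c+[-r,r]^J$. Give $h$ the symbol $+$ at $j$ if $h(j)-c_j\ge r/2$, the symbol $-$ if $h(j)-c_j\le-r/2$, and $*$ otherwise.

By Step 1, Lemma 3 applies with $v=32K/r^2$. If the completion of $h$ has $+$ at $j$, then $h(j)-c_j\in[-r/2,r]$, and symmetrically for $-$. So the subset splits into at most $\exp(Cm^{1/4}(K/r^2)^{3/4})$ parts, each lying in a cube of half-side $3r/4$.

Start from $r=(4/3)^it/2$ with $i$ large, and iterate down to half-side $t/2$. The exponents form a geometric series. Thus $H$ splits into at most

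$$
\exp\big(Cm^{1/4}(K/t^2)^{3/4}\big)\tag{8}
$$

cells, within which any two functions differ by at most $t$ on $J$.

**Step 3: entropy in $L_4(P)$.** Let $0<\omega\le1$. Take a maximal subset of $H$ whose distinct members satisfy $P(|h-h'|>t)>\omega$, and let $M$ be its size.

If $M\ge2$, draw $m=\lceil2\omega^{-1}\log M\rceil\le4\omega^{-1}\log M$ independent points from $P$. Since $\binom M2e^{-\omega m}<1$, some draw separates every pair by more than $t$. Then (8) gives $\log M\le C(\omega^{-1}\log M)^{1/4}(K/t^2)^{3/4}$. Hence, also when $M=1$,

$$
\log M\le C\omega^{-1/3}K/t^2.
$$

By maximality, $H$ splits into $M$ cells within which $P(|h-h'|>2t)\le2\omega$.

Apply this with $(2^st,32^{-s})$ in place of $(t,\omega)$ for every integer $s\ge0$, and take the common refinement. The logarithm of the number of cells is at most $C\sum_s2^{-s/3}K/t^2$. Within a cell,

$$
P(h-h')^4\le(2t)^4+\sum_{s\ge0}(2^{s+2}t)^4\cdot2\cdot32^{-s}\le(6t)^4.
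$$

So, for every $t>0$, the set $H$ splits into at most $\exp(CK/t^2)$ cells of $L_4(P)$-diameter at most $t$.

For $s\ge1$, let $\mathcal P_s$ be such a partition with $t=8^{s-1}$. Let $\mathcal P_0$ be the partition into singletons. Since $|H|\le2^K$,

$$
\log|\mathcal P_s|\le CK\,64^{-s}\quad\text{for all }s\ge0.\tag{9}
$$

**Step 4: distances on $K$ random points.** Draw $I_1,\dots,I_K$ independently from $P$, and let $P_K$ be their empirical measure. Define

$$
U_s=\{u\in H-H:\|u\|_{L_4(P)}\le8^s\},\qquad E_s=\Big(\max_{u\in U_s}(Pu^2-P_Ku^2)\Big)^{1/2}.
$$

The maximum is non-negative because $0\in U_s$. Put $b=16^s$ and $\varphi(x)=\min\{x^2,b^2\}$. This function is $2b$-Lipschitz, and $\varphi(x)\le x^2\le\varphi(x)+x^4/b^2$. On $U_s$ we have $Pu^4/b^2\le16^s$. Symmetrization and contraction give

$$
\mathbb EE_s^2\le16^s+\mathbb E\max_{u\in U_s}(P-P_K)\varphi(u)
\le16^s+4b\,\mathbb E\max_{u\in H-H}\frac1K\sum_{i=1}^K\sigma_iu(I_i).
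$$

The last expectation is at most $2\rho(K)=2$. Hence $\mathbb EE_s\le3\cdot4^s$.

**Step 5: Gaussian comparison.** Let all variables $\Gamma$ below be independent standard Gaussians, independent of the $I_i$. Write $\mathcal P_s(h)$ for the cell containing $h$. Choose $S$ with $U_S=H-H$, and set

$$
X_h=\frac1{\sqrt n}\sum_{j=1}^n\Gamma_jh(j),\qquad
Y_h=\frac1{\sqrt K}\sum_{i=1}^K\Gamma_i'h(I_i)+\sum_{s=0}^SE_s\Gamma_{s,\mathcal P_s(h)}.
$$

Given $h\ne h'$, let $s$ be the least index with $u=h-h'\in U_s$. Then $h$ and $h'$ lie in different cells of $\mathcal P_s$. Conditionally on the $I_i$, therefore,

$$
\mathbb E(Y_h-Y_{h'})^2\ge P_Ku^2+2E_s^2\ge Pu^2=\mathbb E(X_h-X_{h'})^2.
$$

Apply Sudakov–Fernique conditionally, and then average. By Lemma 1(b) with $b_i=|\Gamma_i'|$ and $m=K$, the first sum in $Y_h$ has expected maximum at most $\sqrt{8K}$. By (9) and Step 4,

$$
\mathbb E\max_hX_h\le\sqrt{8K}+\sum_{s\ge0}3\cdot4^s\sqrt{2\log|\mathcal P_s|}\le C\sqrt K.
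$$

The Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one. ∎

### A.3 Proof of Theorem 1

Write $t=t_\delta$.

**Step 1: the test functions exist.** Quotient $V_I$ by the kernel of $\|\cdot\|$. If the quotient is trivial, any single function satisfies (5). Otherwise, by the volume bound, its unit sphere has an $(\varepsilon/8)$-net with at most $(17/\varepsilon)^{|I|}$ points. For each net point $\xi_0$, choose $h\in\mathcal G$ with $\xi_0(h)\ge1-\varepsilon/8$. Every unit vector $\xi$ then satisfies $\xi(h)\ge1-\varepsilon/4\ge(1+\varepsilon/2)^{-1}$ for one of these functions. This is (5).

Taking the first admissible set in a fixed enumeration of the finite subsets of $\mathcal G$ makes $\mathcal H_I$ a measurable function of the auxiliary data.

**Step 2: the focal sample is accurate on them.** Condition on the auxiliary data, and let $r_k=\mathbb E\|\hat\mu_1-\mu_1\|_{(k)}$. Put $K'=\lceil k\log(eN/k)\rceil$. There are at most $(eN/k)^{2k}$ sets $I$ with $|I|\le2k$. Hence $|\mathcal H^k|\le2^{aK'}$ for a positive integer $a\le C\log(2/\varepsilon)$. Symmetrization, Theorem 3 and Lemma 1(a) give

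$$
r_k\le C\sqrt{aK'/n}\,\rho(aK')\le C\sqrt{aK'/n}\,\rho(K').
$$

Also $r_k\le\rho(n)$ by Lemma 2, which covers the case $K'>n$. So $2r_k\le\pi_k$ once $C_0$ is large enough.

For each integer $j\ge1$, let $k_j$ be the largest $k$ with $r_k\le jB/\sqrt n$, if there is one. By McDiarmid's inequality,

$$
\|\hat\mu_1-\mu_1\|_{(k_j)}\le\big(2j+\sqrt{\log(3/\delta)}\big)B/\sqrt n
$$

fails with probability at most $e^{-2j^2}\delta/3$. These probabilities sum to less than $\delta/3$.

Given $k$, take $j=\max\{1,\lceil r_k\sqrt n/B\rceil\}$. Then $k\le k_j$ and $jB/\sqrt n\le r_k+B/\sqrt n$, and the seminorms $\|\cdot\|_{(k)}$ increase with $k$. Together with Lemma 2, this shows that with probability at least $1-2\delta/3$,

$$
\|\hat\mu_1-\mu_1\|_{(k)}\le\pi_k+t\ \text{ for all }k,\qquad\operatorname{Gap}(e_1)\le\rho(n)+t.\tag{10}
$$

We work on this event.

**Step 3: the fitted weights.** Let $w_1=0$ and $k=k(w)$, and put $j=\max\{k,|\tilde I|\}$. By (10), $A(w)\le\operatorname{Gap}(w)+t$. We use in turn the definition of $A$ with (10), the bound $\pi_j\le\pi_k+\pi_{|\tilde I|}$, and the minimality of $(\tilde I,\tilde w)$:

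$$
\|\hat\mu_{\tilde w}-\mu_1\|_{(j)}\le A(\tilde w)+2\pi_j+t\le A(w)+4\pi_k+t\le\operatorname{Gap}(w)+4\pi_k+2t.
$$

The measure $\hat\mu_{\tilde w}-\hat\mu_w$ belongs to some $V_I$ with $|I|\le2j$. By (5),

$$
\operatorname{Gap}(\tilde w)\le\operatorname{Gap}(w)+(1+\varepsilon/2)\|\hat\mu_{\tilde w}-\hat\mu_w\|_{(j)}
\le(3+\varepsilon)\operatorname{Gap}(w)+6\pi_k+3t.\tag{11}
$$

**Step 4: the guard.** If the algorithm returns $\tilde w$, then $\operatorname{Gap}(\tilde w)\le3\rho(n)+t$. If it returns $e_1$, then $\operatorname{Gap}(\tilde w)>\rho(n)-t$, while $\operatorname{Gap}(e_1)\le\rho(n)+t$. In both cases,

$$
\operatorname{Gap}(\hat w)\le\min\{\operatorname{Gap}(\tilde w),3\rho(n)\}+2t.\tag{12}
$$

This proves the bound in (6) for $w=e_1$. Any other $w$ equals $w_1e_1+(1-w_1)w'$ with $w_1'=0$ and $k(w')=k(w)$. The triangle inequality gives

$$
(1-w_1)\operatorname{Gap}(w')\le\operatorname{Gap}(w)+w_1(\rho(n)+t).
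$$

Bound the minimum in (12) by $(1-w_1)\operatorname{Gap}(\tilde w)+3w_1\rho(n)$, and apply (11) to $w'$. This gives (6).

**Step 5: the population bounds.** Fix a deterministic $w$ within $t$ of the infimum in (7). If $n_w\le n$, then $\rho(n)\le\rho(n_w)$, and (12) suffices.

If $n_w>n$, then Lemma 2 gives, outside a further event of probability $\delta/3$,

$$
\operatorname{Gap}(w)\le\|\mu_w-\mu_1\|+5\rho(n_w)+t.
$$

Since $w_1^2n_w\le n$, Lemma 1(c) gives $w_1\rho(n)\le\sqrt8\,\rho(n_w)$. Substituting both bounds into (6) proves (7).

The algorithm does not depend on $\delta$, so (7) can be integrated. This leaves an additive term $CB/\sqrt n$. By Lemma 1(c), $B/\sqrt n$ is at most $\sqrt8\,\Pi(k)$ for $k\ge1$, and also at most $\sqrt8\,\rho(n)$, which covers $w=e_1$. The term is therefore absorbed, and (4) follows. ∎

*Proof of Corollary 1.* Every $g\in\mathcal G$ is $\bar L$-Lipschitz. Hence $B\le\bar L$ and $\|\mu-\nu\|\le\bar L\,\mathcal W_1(\mu,\nu)$. If $B=0$ there is nothing to prove.

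The $1$-Lipschitz functions on a unit ball of $\mathbb R^q$ that vanish at its center have uniform $t$-entropy at most $C_qt^{-q}$ (Kolmogorov and Tikhomirov, 1959). With $q=d+D$, this bounds the entropy of $\mathcal G/\bar L$ modulo constants, which dipoles do not see.

If the models are bounded by $R$, apply the same bound with $q=d$ to each coordinate of $f-f(x_0)$, for a fixed input $x_0$. Covering the values $f(x_0)$ adds at most $D\log(1+2R/t)$. Composing with $\ell$ gives entropy at most $C't^{-d}$ for $t\le1$.

In either case, Dudley's entropy integral truncated at $m^{-1/q}$ yields

$$
\rho(m)\le C'\bar L\Big(m^{-1/q}+m^{-1/2}\int_{m^{-1/q}}^1t^{-q/2}\,dt\Big)\le C'\bar L\,m^{-1/q}.
$$

Substitute this into (7). ∎

### A.4 Proof of Theorem 2

Given dipoles $\zeta_j=\delta_{z_j}-\delta_{z_j'}$ for $j\le m$, and $a\in[-1,1]^m$, let

$$
\nu_a=\frac1m\sum_{j=1}^m\Big(\frac{1+a_j}2\delta_{z_j}+\frac{1-a_j}2\delta_{z_j'}\Big)=\nu_0+\frac1{2m}\sum_{j=1}^ma_j\zeta_j.
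$$

A draw from $\nu_a$ is generated by a uniform *label* $j$ and a *side*, $z_j$ or $z_j'$. Revealing both can only help an estimator. The next lemma is Assouad's method, adapted to an arbitrary seminorm.

**Lemma 4.** *Let $M\ge m$ and $0<\tau\le\frac14\sqrt{m/M}$, and let $\sigma$ be uniform on $\{\pm1\}^m$. Suppose $\hat\nu$ is computed from $M$ draws from $\nu_{\tau\sigma}$ and from independent randomness. Then*

$$
\mathbb E\|\hat\nu-\nu_{\tau\sigma}\|\ge\frac14\,\mathbb E\|\nu_{\tau\sigma}-\nu_0\|=\frac\tau8\,\mathbb E\Big\|\frac1m\sum_j\sigma_j\zeta_j\Big\|.
$$

*Proof.* Given the labels and sides, the posterior law of $\sigma$ is a product measure. Let $\sigma'$ be an independent draw from it. By the triangle inequality,

$$
2\,\mathbb E\|\hat\nu-\nu_{\tau\sigma}\|\ge\frac\tau m\,\mathbb E\Big\|\sum_j\frac{\sigma_j-\sigma_j'}2\zeta_j\Big\|.
$$

Given the data, these coefficients are independent and symmetric. They may therefore be replaced by $\sigma_j''\mathbf 1\{\sigma_j\ne\sigma_j'\}$, where the $\sigma_j''$ are fresh signs. By Jensen's inequality and contraction, it suffices to show that $\mathbb P(\sigma_j\ne\sigma_j')\ge1/4$ for each $j$.

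The laws of the data under two sign vectors that differ only at $j$ have Kullback–Leibler divergence

$$
\frac Mm\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3M\tau^2}m\le\frac3{16}.
$$

By Pinsker's inequality, their total variation distance is below $1/2$. So every randomized guess of $\sigma_j$, including $\sigma_j'$, errs with probability at least $1/4$. ∎

*Proof of (a).* Let $\Phi>0$ be the infimum. Put $I=\{i:\bar s_i\le\Phi/2\}$, which contains $1$, and $m=\sum_{i\in I}n_i$. The weights $n_i/m$ on $I$ have effective sample size $m$, so $\rho(m)\ge\Phi/2$.

Choose $m$ dipoles attaining at least half of $\rho(m)$, and let $X=\|\nu_{\tau\sigma}-\nu_0\|$. Then $\mathbb EX\ge\tau\Phi/8$, so some $\tau\le1/4$ gives $\mathbb EX=\Phi/96$. Set $\mu_i=\nu_{\tau\sigma}$ for $i\in I$, and $\mu_i=\nu_0$ otherwise. These laws satisfy the constraints on the event $E=\{X\le\Phi/2\}$.

Replace $\hat\nu$ by $\nu_0$ whenever $\|\hat\nu-\nu_0\|>\Phi$. This does not increase the loss on $E$. Off $E$, the new loss is at most $\Phi+X\le6X^2/\Phi$. By Lemma 4 with $M=m$ and Khinchin–Kahane,

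$$
\mathbb E\big[\|\hat\nu-\mu_1\|\mathbf 1_E\big]\ge\frac{\mathbb EX}4-\frac{12(\mathbb EX)^2}\Phi=\frac\Phi{768}.
$$

Some $\sigma\in E$ therefore has risk at least $\Phi/768$. ∎

*Proof of (b).* Let $k'=\min\{k,\lfloor(N-1)/2\rfloor\}$ and $b=\lfloor\log_2((N-1)/k')\rfloor\ge1$. Then $k\le3k'$ and $\log(eN/k)\le\log(3e\,2^b)\le3b$. So the integer $K$ in the definition of $\Pi(k)$ satisfies $K\le9k'b$.

Put $m=\lceil K/9\rceil\le k'b$, and choose $m$ dipoles attaining at least half of $\rho(m)$. Let $\tau=\frac14\sqrt{m/n}$. Split $[m]$ into at most $k'$ non-empty blocks of size at most $b$. For each block $J$ and each $s\in\{\pm1\}^J$, create the auxiliary law

$$
\frac1{|J|}\sum_{j\in J}\Big(\frac{1+\tau s_j}2\delta_{z_j}+\frac{1-\tau s_j}2\delta_{z_j'}\Big).
$$

There are at most $k'2^b\le N-1$ such laws. Fill any remaining places with copies.

Every $\nu_{\tau\sigma}$ is a mixture of one law from each block, with weights $|J|/m$. The auxiliary data do not depend on $\sigma$. Lemma 4 with $M=n$ gives a Bayes risk of at least

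$$
\frac1{64}\sqrt{m/n}\,\rho(m)\ge\frac{\Pi(k)}{192},
$$

where we used $K/9\le m\le K$ and Lemma 1(a). ∎

*Proof of (c).* Choose $\omega>0$ with $3-10\omega>\Lambda(1+2\omega)$. Choose integers $Q\ge1/\omega$ and $r\ge\max\{2,1/\alpha\}$, and let $N=Q+1$.

**Matching moments.** Let $V_0$ equal $1$ with probability $1-\omega$, and $-(1-\omega)/\omega$ otherwise. Then $\mathbb EV_0=0$, $\mathbb E|V_0-1|=1$ and $\mathbb E|V_0|=2-2\omega$.

Inverting a Vandermonde matrix gives a signed measure $\chi$ on $\{0,R,\dots,rR\}$ with total mass zero and $\int x^j\,d\chi=\mathbb EV_0^j$ for $1\le j\le r$. Its moments of orders $0$ and $1$ vanish, so its masses are $O(R^{-2})$ as $R\to\infty$.

Let $U$ and $V$ have the laws obtained by normalizing $\delta_0+\chi_+$ and $\operatorname{Law}(V_0)+\chi_-$, which have equal mass. Then $U$ and $V$ are bounded and share their first $r$ moments. Since $\int|x|\,d|\chi|=O(1/R)$, a large fixed $R$ gives

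$$
\mathbb E|U|\le\omega/Q,\qquad\mathbb E|V-1|\le1+\omega,\qquad\mathbb E|V|\ge2-3\omega.
$$

Fix $\tau\in(0,1]$ with $|\tau U|\le1$ and $|\tau V|\le1$.

**The instance.** Let $m$ be the least multiple of $Q$ with $m^r\ge n^{r+1}/\omega$. Take $m$ disjoint pairs $(z_j,z_j')$ of adjacent points in a grid of mesh $h\asymp m^{-1/d}$. For laws on this grid, $\mathcal W_1$ is at least $h$ times the total variation distance. Transport within the pairs shows that equality holds for the laws $\nu_a$:

$$
\mathcal W_1(\nu_a,\nu_{a'})=\frac h{2m}\sum_j|a_j-a_j'|.
$$

Split $[m]$ into equal blocks $J_2,\dots,J_N$, and let $\mu_i=\nu_{\tau\mathbf 1_{J_i}}$. Draw $\iota$ uniformly from $\{2,\dots,N\}$. Given $\iota$, draw independent $a_j$ with the law of $V$ on $J_\iota$ and the law of $U$ elsewhere. Set $\mu_1=\nu_{\tau a}$. With $u=\tau h/(2Q)$,

$$
\mathbb E\,\mathcal W_1(\mu_\iota,\mu_1)=u\big(\mathbb E|V-1|+(Q-1)\mathbb E|U|\big)\le u(1+2\omega).\tag{13}
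$$

**The index is hidden.** The focal labels are independent of $(\iota,a)$. With probability at least $1-n^{r+1}/m^r\ge1-\omega$, no label occurs more than $r$ times. Given such labels, the law of the sides involves only the first $r$ moments of each $a_j$, so it does not depend on $\iota$.

Write $\hat w=\hat w_1e_1+(1-\hat w_1)v$ with $v_1=0$, taking $v=e_2$ if $\hat w_1=1$. It follows that $\mathbb Ev_\iota\le1/Q+\omega\le2\omega$.

Use $|v_\iota-a_j|\ge|a_j|-v_\iota$ on $J_\iota$, and $|v_i-a_j|\ge v_i-|a_j|$ on each other block $J_i$. This gives

$$
\mathbb E\,\mathcal W_1(\mu_v,\mu_1)\ge u\big(\mathbb E|V|-(Q-1)\mathbb E|U|+1-2\,\mathbb Ev_\iota\big)\ge u(3-8\omega).
$$

**Returning to the weighted sample.** Let $\nu=\hat w_1\hat\mu_1+(1-\hat w_1)\mu_v$. Outside the focal sample we have $\nu\le\mu_v$, and that sample has $\mu_1$-mass at most $n/m$. Hence

$$
\mathcal W_1(\nu,\mu_1)\ge h\sum_z\big(\mu_1(z)-\nu(z)\big)_+\ge\mathcal W_1(\mu_v,\mu_1)-hn/m.
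$$

For large $n$ we have $hn/m\le\omega u$. For large auxiliary samples we have $\sum_{i\ge2}\mathbb E\,\mathcal W_1(\hat\mu_i,\mu_i)\le\omega u$. Thus $\mathbb E\operatorname{Gap}(\hat w)\ge u(3-10\omega)$.

Subtract $\Lambda$ times (13). The difference is at least a positive constant times $u$, and $u\asymp n^{-(1+1/r)/d}\ge n^{-(1+\alpha)/d}$. Some realization of $(\iota,a)$ therefore satisfies the claim. ∎

### A.5 Proof of Theorem 4

For paths $x,y$ in $\mathbb R^{Np}$ that start at $0$, define the inner product

$$
\langle\!\langle x,y\rangle\!\rangle=\sum_{t=1}^T\big(\lambda\langle x_t,y_t\rangle+\beta\langle x_t-x_{t-1},y_t-y_{t-1}\rangle\big).
$$

The sequence $(a_t)$ is strictly increasing, so $c=\lambda+\beta(1-a_{T-1}/a_T)$ is positive.

Let $y_t=(a_t/a_T)v$ for some $v\in\mathbb R^{Np}$. The recursion for $a_t$ gives $\lambda y_t+\beta(2y_t-y_{t-1}-y_{t+1})=0$ for $1\le t<T$. Summation by parts then yields $\langle\!\langle x,y\rangle\!\rangle=c\langle x_T,v\rangle$ for every $x$.

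Take $x_t=\Theta(t)-\Theta^\star$ and $v=x_T$. Then $x-y$ is orthogonal to $y$, and

$$
\mathcal L=l(\theta^w(T))+c|x_T|^2+\langle\!\langle x-y,x-y\rangle\!\rangle.
$$

The last term is non-negative and vanishes exactly when $x=y$. Since $\sum_iw_ix_{T,i}=\theta^w(T)-\bar\theta$, the Cauchy–Schwarz inequality gives

$$
|x_T|^2\ge|\theta^w(T)-\bar\theta|^2/|w|^2,
$$

with equality exactly when $x_{T,i}=w_i(\theta^w(T)-\bar\theta)/|w|^2$ for all $i$.

So among paths with $\theta^w(T)=\theta$, the least value of $\mathcal L$ is $l(\theta)+\kappa|\theta-\bar\theta|^2$. When finite, it is attained only by the path in Step 4 of Algorithm 2 with $\hat\theta=\theta$. This proves the first claim.

For the squared loss, let $\Sigma=\sum_iw_i\sum_{\mathcal D_i}\phi(x)\phi(x)^\top$ and $b=\sum_iw_i\sum_{\mathcal D_i}y\,\phi(x)$. The unique proximal point is

$$
\hat\theta=(\Sigma+\kappa I_p)^{-1}(b+\kappa\bar\theta).
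$$

Forming $\Sigma$ and $b$ costs $O(\bar Np^2)$. The inversion costs $O(p^{2.373})$ by fast matrix multiplication. All remaining steps cost $O(TNp)$. ∎

### A.6 Proof of Proposition 1

Cut the cube into three equal slabs along its first coordinate. Let $\mu_2$ be uniform on the first slab, let $\mu_3=\mu_4$ be uniform on the last, and let $\mu_1=(\mu_2+\mu_3)/2$. The upper bound follows from (4) with $w=(0,\frac12,\frac12,0)$, together with $\rho(m)\le C_dm^{-1/d}$.

By reflection symmetry, $\mathbb P(\hat s_3\le\hat s_2)\ge1/2$. Given $\mathcal D_1$ and $\mathcal D_2$, the scores $\hat s_3$ and $\hat s_4$ are independent and identically distributed. By Jensen's inequality, $\max\{\hat s_3,\hat s_4\}\le\hat s_2$ with probability at least $1/4$. On that event, (2) gives $w_2^\star\le(1-w_1^\star)/3$, and there are two cases.

If $w_1^\star\le1/10$, then $\hat\mu_{w^\star}$ gives the first slab mass at most $2/5$, while $\mu_1$ gives it $1/2$. Mass at least $1/10$ must cross the middle slab, so $\operatorname{Gap}(w^\star)\ge1/(30\sqrt d)$.

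If $w_1^\star>1/10$, then $\hat\mu_{w^\star}$ puts mass greater than $1/10$ on $n$ points. The density of $\mu_1$ is bounded, so for a small $c_d'>0$ the balls of radius $c_d'n^{-1/d}$ around these points have total $\mu_1$-mass at most $1/20$. Hence $\operatorname{Gap}(w^\star)\ge c_d'n^{-1/d}/20$. ∎
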